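# Maximum Likelihood and the Curse of Dimensionality for the Bernstein Copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study estimation, in total variation, of a Bernstein copula density of fixed order $m$ as the dimension $k$ grows. The coefficients are nonnegative, the margins are known and the observations are independent. We find the exponential sample size at which maximum likelihood becomes uniformly consistent, and show that it is exponentially larger than necessary. For $m=2$, the Farlie–Gumbel–Morgenstern family, it is $(4/e)^{k+o(k)}$, the square of the optimal size. The cause is that, under an explicit condition, the likelihood estimator merges with the Bernstein smoothed histogram and inherits its bias. That histogram estimator needs $k^{k/4+o(k)}$ observations in the worst case, however its order is chosen. Capping the mixture components in the likelihood restores the optimal exponent. We also obtain the exact limit of the minimax risk, including its Gaussian profile at the critical sample size.

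## 1 Introduction

A Bernstein copula of order $m$ in dimension $k$ has about $m^k$ coefficients. Sancetta and Satchell (2004) found that their estimator of its density has variance of order $m^{k/2}/n$ inside the cube, where a histogram has $m^k/n$. They suggested that this might relieve the curse of dimensionality, and that estimators based on the likelihood might share the advantage. Their estimator has since been studied in detail (Bouezmarni et al., 2010; Janssen et al., 2014), and algorithms for the likelihood are available (Dou et al., 2016). This work keeps the dimension fixed, so it cannot detect a factor that is exponential in $k$.

We ask how many observations these estimators need when $m$ is fixed and $k$ grows. In the worst case over the model, with known margins and total variation loss, there are three different answers.

- The best estimator needs $e^{kI^*+o(k)}$ observations, where $I^*$ is the capacity of an explicit channel.
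- Unpenalized maximum likelihood needs $e^{kJ^*+o(k)}$, where $J^*>I^*$ for every $m\ge2$.
- The smoothed histogram needs $k^{k/4+o(k)}$, which eventually exceeds the number of coefficients.

For large $m$, both $e^{I^*}$ and $e^{J^*}$ are of order $\sqrt m$, so the square root is real. However, their ratio tends to $\sqrt e$, and maximum likelihood pays this ratio once for each coordinate.

The appearance of a capacity has precedents. Han and Verdú (1993) showed that it governs the number of mixture components needed to approximate a *known* channel output, and Watanabe and Hayashi (2014) studied the second order term. Goldfeld et al. (2020) and Romanov et al. (2022) used coding arguments in statistical problems for Gaussian mixtures. Our minimax lower bound adapts these ideas. Biroli and Mézard (2024) studied kernel estimators with exponentially many observations. Maximum likelihood is known to be suboptimal for some very large models (Birgé and Massart, 1993). For mixtures, the known rates make it nearly optimal in fixed dimension (e.g. Saha and Guntuboyina, 2020; see Jia et al., 2023). To our knowledge, its exact exponent, its merging with the histogram, and the exact limit of the minimax risk are new.

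Section 2 defines the constants and gives the minimax risk, which is our benchmark. Section 3 works out the two smallest orders. Section 4 contains the main results, on maximum likelihood. Section 5 lists what remains open. The longer auxiliary proofs are in the Appendix.

## 2 The Bernstein Copula in High Dimension

Fix $m\ge 2$ and let $A=\{0,\dots,m-1\}$. For $a\in A$, $v\in A^k$ and $u\in[0,1]^k$, put
$$\beta_a(x)=m\binom{m-1}{a}x^a(1-x)^{m-1-a},\qquad \beta_v(u)=\prod_{j=1}^k\beta_{v_j}(u_j).$$
The $\beta_a$ are linearly independent densities, and their average is $1$.

**Definition 1.** *Let $\mathcal M$ be the set of probability vectors on $A^k$ with uniform margins. The Bernstein copula densities of order $m$ are $c_\mu=\sum_v\mu(v)\beta_v$, $\mu\in\mathcal M$.*

**Condition 1.** *$U_1,\dots,U_n$ are independent with density $c=c_\mu$, where $\mu\in\mathcal M$.*

Unless stated otherwise, limits are taken as $k\to\infty$, with $n$ and $\mu$ depending on $k$, and constants $C$ may depend on $m$. The loss is $d(f,g)=\frac12\int|f-g|$. We write $\mathbf P_n$ for the empirical measure, $\mathbf P$ for the law of $U_1$, and $f(S)$ for $\int_Sf$.

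### 2.1 Two Information Functionals

Let $\beta^*(x)=\max_a\beta_a(x)$. Since $\beta_a/\beta_{a-1}=(m-a)x/\{a(1-x)\}$, the maximum is attained at $a=\lfloor mx\rfloor$. Hence $\beta^*(u)\equiv\prod_j\beta^*(u_j)$ equals $\max_v\beta_v(u)$, and this is attained at $v^*(u)=(\lfloor mu_j\rfloor)_{j\le k}$.

For a probability vector $p$ on $A$, let $f_p=\sum_ap_a\beta_a$ and $q_p(u)=\prod_jf_p(u_j)$. Define
$$I(p)=\sum_ap_a\int\beta_a\log\frac{\beta_a}{f_p},\qquad J(p)=\int f_p\log\frac{\beta^*}{f_p}.$$
Thus $I$ measures the typical height of the component that generated an observation, and $J$ the height of the component that fits it best. Each is the entropy of $f_p$ plus a linear function, so each is strictly concave. Both are Lipschitz, because
$$|\log f_p(x)|\le C\bigl(1+|\log x(1-x)|\bigr).\tag{1}$$

Let $I^*$ and $J^*$ be their maxima, $p^*$ the maximizer of $I$, and $\bar p$ the uniform vector. Optimality of $p^*$ gives
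$$D_a\equiv\int\beta_a\log(\beta_a/f_{p^*})\le I^*\quad\text{for all }a.\tag{2}$$
Put $\xi_a=\log(\beta_a/f_{p^*})-D_a$ and $\sigma^2=\sum_ap^*_a\int\beta_a\xi_a^2$. We have $\sigma>0$, since otherwise $I^*=0$.

**Theorem 1.** *For every $m\ge2$, $I^*<J^*$. As $m\to\infty$,*
$$e^{I^*}\sim\sqrt{\frac{\pi m}{2e}},\qquad e^{J(\bar p)}\sim e\sqrt{\frac m{2\pi}},\qquad e^{J^*}\sim\sqrt{\frac{\pi m}{2}}.$$

**Proof.** See the Appendix. ■

The first and last constants also occur in the minimax redundancy and regret for Bernoulli sequences (Xie and Barron, 1997, 2000).

The *type* $p_v$ of $v\in A^k$ is the empirical distribution of its coordinates. The set $\mathcal T$ of types has at most $(k+1)^m$ elements. We use four elementary properties.

**(P1)** Under $\beta_v$, both $\log(\beta_v/q_{p_v})$ and $\log(\beta^*/q_{p_v})$ are sums of $k$ independent terms. The sums have means $kI(p_v)$ and $kJ(p_v)$. By (1), each moment of the terms is bounded uniformly in $v$.

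**(P2)** There are polynomials $\psi_a$ with $\int\psi_a\beta_b=1\{a=b\}$. Put $\hat p(u)=k^{-1}\sum_j(\psi_a(u_j))_{a\in A}$. Under $\beta_v$, $E\|\hat p-p_v\|_1\le Ck^{-1/2}$.

**(P3)** If $f$ is a density and $H\ge0$, then $f(\{H>tf\})\le t^{-1}\int H$.

**(P4)** A nonnegative measure $\nu$ on $A^k$ whose marginal masses $\nu_j(a)$ are all at most $1/m$ is dominated by an element of $\mathcal M$. Indeed, if $t=1-\nu(A^k)>0$, add $t$ times the product of the probability vectors $(1/m-\nu_j)/t$.

### 2.2 The Minimax Risk

Let $\mathcal R(k,n)=\inf_{\hat c}\sup_{\mu\in\mathcal M}E\,d(\hat c,c_\mu)$, where the infimum is over all estimators that are densities. Define
$$\Lambda(R)=\max\Bigl\{\frac1{m\max_ap_a}:I(p)\ge R\Bigr\}\quad(R\le I^*),\qquad\Lambda(R)=0\quad(R>I^*).$$
On $(-\infty,I^*]$, $1/\Lambda$ is convex, nondecreasing and lower semicontinuous, so $\Lambda$ is continuous there. Let $\Phi$ be the standard normal distribution function.

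**Theorem 2.** *Under Condition 1:*

*i. if $k^{-1}\log n\to R\ne I^*$, then $\mathcal R(k,n)\to\Lambda(R)$;*

*ii. if $\log n=kI^*+(z+o(1))\sigma\sqrt k$ with $z\in\mathbb R$, then $\mathcal R(k,n)\to\Lambda(I^*)\,\Phi(-z)$.*

*The upper bounds hold for estimators that are themselves Bernstein copula densities of order $m$.*

**Proof.** See the Appendix. ■

The function $\Lambda$ comes from the copula constraint: uniform margins limit the mass that can be placed on hard types. The risk tends to $1$ below $I(\bar p)$, then follows $\Lambda$, and finally drops from $\Lambda(I^*)\ge1/m$ to zero in a window of width $\sqrt k$. The usual oracle inequalities for minimum distance estimators lose a constant factor, and so do not give part *ii*. We avoid that loss by adding noise to the data (Lemma 3).

## 3 An Example

For $m=2$, the densities of Definition 1 are exactly the copula densities that are affine in each variable. This is the Farlie–Gumbel–Morgenstern family, with $2^k-k-1$ parameters (see Blier-Wong et al., 2022). By symmetry, $I$ and $J$ are both maximized at $\bar p$, and
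$$I^*=\int_0^12x\log(2x)\,dx=\log2-\tfrac12,\qquad J^*=\int_1^2\log t\,dt=2\log2-1,\qquad\sigma=\tfrac12 .$$
By Theorem 2, the minimax risk tends to $\Phi(-z)$ when $n\sim(2/\sqrt e)^ke^{z\sqrt k/2}$. So about $1.21^k$ observations suffice to learn a density with about $2^k$ parameters.

Here $J^*=2I^*$. By Theorem 5 below, the worst case risk of maximum likelihood falls from $1$ to $0$ only at about $(4/e)^k\approx1.47^k$ observations, the square of the optimal number.

For $m=3$, direct integration shows that $p=(\frac12,0,\frac12)$ gives $D_0=D_2\approx0.408$ and $D_1\approx0.245$, so this vector is $p^*$. The minimax risk decreases from $1$ at about $1.39^k$ observations to $2/3$ at about $1.50^k$, and then drops to zero. The worst case risk of maximum likelihood tends to $1$ up to $e^{kJ(\bar p)}\approx1.83^k$.

For every $m$, a simple copula exhibits the difficulty:
$$c^\theta(u)=\prod_{i\le k/2}\bigl\{1+\theta(1-2u_{2i-1})(1-2u_{2i})\bigr\},\qquad0<\theta\le1.\tag{3}$$
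It belongs to the model, with $\mu(v)=m^{-k}c^\theta(v/(m-1))$.

## 4 Estimation Procedures

### 4.1 The Smoothed Histogram

Let $\beta^M_a$ be the function $\beta_a$ with $M$ in place of $m$. The estimator of Sancetta and Satchell, of order $M$, is
$$\tilde c_M(u)=\frac1n\sum_{s=1}^n\prod_{j=1}^k\beta^M_{\lfloor MU_{sj}\rfloor}(u_j).$$

**Theorem 3.** *Assume Condition 1 and fix $0<\delta<1/4$.*

*i. If $\log n\le(\frac14-\delta)k\log k$ and $c=c^\theta$ with $\theta$ fixed, then $\inf_{M\ge1}d(\tilde c_M,c)\to1$ in probability.*

*ii. If $\log n\ge(\frac14+\delta)k\log k$ and $M=\lceil k^{1/2+\delta}\rceil$, then $\sup_\mu E\,d(\tilde c_M,c_\mu)\to0$.*

**Proof.** See the Appendix. ■

The bias accumulates over the coordinates and forces $M$ up to about $\sqrt k$. The variance then costs $M^{k/2}$ observations. Part *i* covers every data driven choice of $M$.

### 4.2 Maximum Likelihood

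Let $\hat\mu$ be any measurable maximizer of $\mathbf P_n\log c_\mu$ over $\mathcal M$, and let $\hat c=c_{\hat\mu}$. The model is correctly specified, so one might expect $\hat c$ to avoid the bias of $\tilde c_m$. With too few observations, however, the two estimators merge.

**Theorem 4.** *Assume Condition 1 and $n\ge k^3$. Suppose that, for some fixed $\delta>0$,*
$$\Pr\bigl\{\beta^*(U_1)<e^{\delta k}\,n\,c(U_1)\bigr\}=o(1/k).\tag{4}$$
*Then $E\,d(\hat c,\tilde c_m)\to0$.*

Condition (4) says that an observation gains more likelihood from a private component of weight $1/n$ than from the true density. This suggests limiting the height of the components. Put
$$H^*=\exp(kI^*+k^{2/3})\,q_{p^*}.$$
Let $\check\mu$ maximize $\mathbf P_n\log\sum_v\mu(v)\min(\beta_v,H^*)$ over $\mathcal M$, and call $\check c=c_{\check\mu}$ the *capped* estimator. It solves a concave problem and is a Bernstein copula density. For $m=2$ the cap is constant in $u$.

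**Theorem 5.** *Assume Condition 1 and $k^{-1}\log n\to R\in(0,\infty)$. Let $\hat{\mathcal R}=\sup_{\mu\in\mathcal M}E\,d(\hat c,c_\mu)$.*

*i. If $R>J^*$, then $\hat{\mathcal R}\to0$.*

*ii. If $R<J^*$, then $\liminf\hat{\mathcal R}\ge m^{-2}$.*

*iii. If $R<J(\bar p)$, then $\hat{\mathcal R}\to1$.*

*iv. If $R>I^*$, then $\sup_{\mu\in\mathcal M}E\,d(\check c,c_\mu)\to0$.*

Thus, throughout the interval $I^*<R<J^*$, the capped estimator is uniformly consistent and maximum likelihood is not.

### 4.3 Proof of Theorems 4 and 5

Differentiating the likelihood along a segment in $\mathcal M$ gives the first order condition (cf. Lindsay, 1983)
$$\mathbf P_n(c_{\mu'}/\hat c)\le1\quad\text{for all }\mu'\in\mathcal M.\tag{5}$$
Put $r_v=\beta_v/\beta^*\in[0,1]$ and $G=\{\beta^*\ge e^{\delta k}nc\}$. For every $v$,
$$\mathbf P(1_Gr_v)=\int_G\frac{c\,\beta_v}{\beta^*}\le\frac{e^{-\delta k}}n.\tag{6}$$

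**Lemma 1.** *For $e^{-\delta k}\le\tau\le1$, the variable*
$$\kappa_\tau=\max_v\sum_{s=1}^n1_G(U_s)\,r_v(U_s)\,1\{r_v(U_s)\le\tau\}$$
*satisfies $E\kappa_\tau\le\tau(k\log m+2)$.*

**Proof.** Let $Y_v$ be the sum divided by $\tau$. Its terms are independent and lie in $[0,1]$, and $EY_v\le1$ by (6). Hence $Ee^{Y_v}\le e^{e-1}$, and $E\max_vY_v\le\log\sum_vEe^{Y_v}\le k\log m+2$. ■

**Proof of Theorem 4.** Take $\tau=k^{-3}$, $N(u)=\{v:r_v(u)>\tau\}$ and $v_s=v^*(U_s)$. Then $\tilde c_m=\sum_v\tilde\mu(v)\beta_v$, where $\tilde\mu$ is the empirical distribution of $v_1,\dots,v_n$.

*Step 1: most observations are isolated.* For $t>0$,
$$|N(u)|\le\tau^{-t}\prod_j\sum_a(\beta_a/\beta^*)^t(u_j).$$
By dominated convergence, we can fix $t$ so that $\int\beta_b\sum_a(\beta_a/\beta^*)^t\le e^{\delta/2}$ for all $b\in A$. Since $c$ is a mixture of the $\beta_v$, we get $E|N(U_1)|\le k^{3t}e^{\delta k/2}$.

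By (6) and Markov's inequality, $\Pr\{U_2\in G,\ v\in N(U_2)\}\le k^3e^{-\delta k}/n$ for every $v$. So $N(U_1)$ meets some $N(U_s)$ with $s\neq1$ and $U_s\in G$ with probability at most $k^{3t+3}e^{-\delta k/2}$.

Let $\mathcal S$ be the set of $s$ such that $U_s\in G$ and $N(U_s)$ is disjoint from $N(U_{s'})$ for all $s'\ne s$ with $U_{s'}\in G$. By (4), $E(1-|\mathcal S|/n)=o(1/k)$.

*Step 2: a competitor.* Let $\eta=m\max_{j,a}\tilde\mu_j(a)-1\ge0$. Each coordinate of $v_s$ is uniform on $A$, so Hoeffding's inequality gives $E\eta\le C\sqrt{\log k/n}=o(1/k)$. By (P4), some $\mu'\in\mathcal M$ dominates $\tilde\mu/(1+\eta)$. Then $c_{\mu'}(U_s)\ge\beta^*(U_s)/\{n(1+\eta)\}$. With $x_s=n\hat c(U_s)/\beta^*(U_s)$, (5) gives
$$\frac1n\sum_s\frac1{x_s}\le1+\eta.$$

*Step 3: near equality.* For $s\in\mathcal S$, put
$$y_s=n\hat\mu(N(U_s)),\qquad z_s=n\sum_{v\in N(U_s)}\hat\mu(v)r_v(U_s).$$
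Then $z_s\le\min(x_s,y_s)$. Disjointness gives $n^{-1}\sum_{\mathcal S}y_s\le1$, and the definition of $\kappa_\tau$ gives $n^{-1}\sum_{\mathcal S}(x_s-z_s)\le\kappa_\tau$. Adding these two inequalities to that of Step 2,
$$\frac1n\sum_{s\in\mathcal S}\Bigl[\Bigl(x_s+\frac1{x_s}-2\Bigr)+(y_s-z_s)\Bigr]\le\eta+\kappa_\tau+2\Bigl(1-\frac{|\mathcal S|}n\Bigr).$$
Both terms in the square bracket are nonnegative, and the right side has expectation $o(1/k)$. Therefore, for an index $s$ chosen uniformly at random, $x_s\to1$, $z_s\to1$ and $k(y_s-z_s)\to0$ in probability.

*Step 4: the mass sits on $v_s$.* Let $\varrho(x)$ be the second largest of the ratios $\beta_a(x)/\beta^*(x)$. The formula for $\beta_a/\beta_{a-1}$ shows that $\{\varrho>1-h\}$ has length at most $Ch$. The margins are uniform, so $\gamma_s=1-\max_j\varrho(U_{sj})$ satisfies $\Pr(k\gamma_s<h)\le Ch$.

Since $r_v(U_s)\le1-\gamma_s$ for $v\neq v_s$,
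$$y_s-z_s\ge\gamma_s\{y_s-n\hat\mu(v_s)\}\ge0.$$
Hence $n\hat\mu(v_s)\to1$ in probability. The $v_s$ with $s\in\mathcal S$ are distinct, so
$$1-d(\hat c,\tilde c_m)\ge\sum_v\min\{\hat\mu(v),\tilde\mu(v)\}\ge\frac1n\sum_{s\in\mathcal S}\min\{n\hat\mu(v_s),1\}.$$
The expectation of the right side tends to $1$. ■

**Proof of Theorem 5.** *Part iii.* Choose $\theta,\delta\in(0,1)$ with $R+\delta+\theta<J(\bar p)$, and take $c=c^\theta\le e^{\theta k/2}$. The variable $\log\beta^*(U_1)$ has mean $kJ(\bar p)$. It is a sum of independent bounded terms, one for each pair of coordinates (and one more if $k$ is odd). By Hoeffding's inequality, the probability in (4) is exponentially small. Theorem 4 gives $d(\hat c,\tilde c_m)\to0$, and Theorem 3.*i* gives $d(\tilde c_m,c)\to1$, both in probability.

*Part ii.* Choose $p\ne\bar p$ with $J(p)>R$, and put $\alpha=1/(m\max_ap_a)\ge1/m$. Let $\mu$ be $\alpha p^{\otimes k}$ plus mass $1/m-\alpha p_a$ at each point $(a,\dots,a)$. Then $\mu\in\mathcal M$ and $c\ge\alpha q_p$.

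Let $p'$ be the law of $\lfloor mX\rfloor$ when $X$ has density $f_p$. The matrix taking $p$ to $p'$ is positive and doubly stochastic, so its only invariant law is $\bar p$. Thus $p'\ne p$, and $p'$ is not a point mass. Let $F$ consist of $p$ and the $m$ point masses. Let $3\eta>0$ be the $\ell^1$ distance from $p'$ to $F$, and put
$$W=\{v:\operatorname{dist}(p_v,F)\le\eta\}.$$

Choose $\gamma>0$ with $f_p(\{\varrho>e^{-\gamma}\})<\eta/8$. Let $G'$ be the set of $u$ such that the type of $v^*(u)$ is within $\eta$ of $p'$, and $\varrho(u_j)\le e^{-\gamma}$ for all but at most $\eta k/4$ coordinates. If $v\in W$ and $u\in G'$, then $v$ and $v^*(u)$ differ in at least $\eta k/2$ places. Hence $r_v(u)\le e^{-\gamma\eta k/4}$.

Fix $0<\delta\le\gamma\eta/4$ with $R+3\delta<J(p)$, and put $\tau=e^{-\delta k}$. The law of large numbers and (P3) show that, with $q_p$ probability tending to one,
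$$u\in G',\qquad\beta^*\ge e^{k(J(p)-\delta/2)}q_p,\qquad c\le e^{\delta k}q_p.$$
So $\mathbf P(G\cap G')\ge\alpha-o(1)$.

By (P4) and (5), $\mathbf P_n(\beta_v/\hat c)\le m$ for every $v$. In particular, $\hat c(U_s)\ge\beta^*(U_s)/(mn)$. Use the first bound for $v\notin W$ and the second for $v\in W$:
$$\mathbf P_n(G\cap G')=\sum_v\hat\mu(v)\,\mathbf P_n\Bigl(1_{G\cap G'}\frac{\beta_v}{\hat c}\Bigr)\le m\hat\mu(W^c)+m\kappa_\tau.$$
Lemma 1 gives $E\hat\mu(W^c)\ge\alpha/m-o(1)$.

Finally, consider the set $\{\operatorname{dist}(\hat p,F)>\eta/2\}$. By (P2), its probability is $o(1)$ under $c$, and $1-o(1)$ under $\beta_v$, uniformly in $v\notin W$. Thus $E\,d(\hat c,c)\ge m^{-2}-o(1)$.

*Parts i and iv.* Take $H=\beta^*$ in part *i* and $H=H^*$ in part *iv*. Put $g_v=\min(\beta_v,H)$ and $g_\mu=\sum_v\mu(v)g_v$. In both cases the estimated weights maximize $\mathbf P_n\log g_{\mu'}$ over $\mu'\in\mathcal M$. Write $\hat g$ for the maximizing function and $g=g_\mu$. We claim that, uniformly in $\mu$,
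$$\eta\equiv\max_v\int(\beta_v-g_v)\to0,\qquad\mathbf P(H>nc/k^2)\to0.\tag{7}$$
In part *iv*, the first limit follows from (2) and Chebyshev's inequality, and the second from (P3). In part *i*, $\eta=0$. Moreover, (P1) gives $\beta^*\le\exp(kJ^*+k^{2/3})\sum_{p\in\mathcal T}q_p$ with probability $1-o(1)$, and (P3) applies to this bound.

We now use the convexity argument of van de Geer (1996). Let $\varphi(x)=2x/(1+x)$. The first order condition $\mathbf P_n(g/\hat g)\le1$ and Jensen's inequality give $\mathbf P_n\varphi(\hat g/g)\ge1$. On the other hand, by the Cauchy–Schwarz inequality,
$$\mathbf P\varphi(\hat g/g)\le2\eta+\int\frac{g+\hat g}2-\int\frac{(g-\hat g)^2}{2(g+\hat g)}\le2\eta+1-\frac14\|g-\hat g\|_1^2.$$
It therefore suffices to show that $E\sup_{\mu'}(\mathbf P_n-\mathbf P)\varphi(g_{\mu'}/g)\to0$ uniformly in $\mu$.

Let $G_0=\{g\ge c/2,\ H\le nc/k^2\}$. By (7), $\mathbf P(G_0^c)\to0$, and this set contributes at most $2\mathbf P(G_0^c)$. The functions $h_v=1_{G_0}g_v/g$ satisfy $0\le h_v\le2n/k^2$ and $\mathbf Ph_v\le2$. Also, $\varphi$ is 2-Lipschitz on $[0,\infty)$ with $\varphi(0)=0$. Symmetrization, contraction and linearity in $\mu'$ bound the contribution of $G_0$ by
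$$4E\max_v\frac1n\sum_s\varepsilon_sh_v(U_s),$$
where the $\varepsilon_s$ are independent signs. Each summand $\varepsilon_sh_v(U_s)$ has variance at most $4n/k^2$, and there are $m^k$ values of $v$. By Bernstein's maximal inequality, the display is $O(k^{-1/2})$. For these standard inequalities, see Boucheron et al. (2013, chs. 2 and 11). ■

## 5 Conclusion and Some Further Extensions

For large fixed $m$, the Bernstein copula reduces the cost of each extra dimension from a factor $m$ to a factor of about $0.76\sqrt m$. Neither the smoothed histogram nor maximum likelihood achieves this in the worst case. The capped likelihood does.

Several questions remain. For $m\ge3$ we have the exact consistency threshold of maximum likelihood, but not its limiting risk between $J(\bar p)$ and $J^*$. We have not treated roughness penalties, estimated margins, or orders $m$ that grow with $k$. The results concern sample size only: the capped problem still has $m^k$ variables.

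## A Two Lemmas for the Minimax Risk

The first lemma combines Maurey's sampling argument with the minimum distance method of Yatracos (1985).

**Lemma 2.** *Let $0\le g_v\le\min(\beta_v,H)$ and $B=\int H$, with $k(1+B)/n\to0$. Fix $b,\epsilon>0$. Suppose that for every Borel set $S$ there is a function $\phi_S$ with $|\phi_S|\le b$ and*
$$\Bigl|\int\phi_S\beta_v-\int_Sg_v\Bigr|\le\epsilon\quad\text{for all }v.$$
*Put $g_\mu=\sum_v\mu(v)g_v$. Then there is an estimator $\mu^\circ\in\mathcal M$ such that, uniformly in $\mu\in\mathcal M$,*
$$E\,d(c_{\mu^\circ},c_\mu)\le1-\int g_\mu+2\epsilon+o(1).$$

**Proof.** Choose integers $N$ with $B/N\to0$ and $kN/n\to0$. If $\nu$ is the empirical distribution of $N$ draws from $\mu$, then
$$E\|g_\nu-g_\mu\|_1\le\int\sqrt{Hg_\mu/N}\le\sqrt{B/N}.$$
So every $g_\mu$ is within $\sqrt{B/N}$ of some $g_\nu$, with $\nu$ an average of $N$ point masses. Let $\mathcal A$ be the family of sets $\{g_\nu>g_{\nu'}\}$ for such $\nu,\nu'$. It has at most $m^{2kN}$ members.

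Let $\mu^\circ$ minimize $\max_{S\in\mathcal A}|\int\phi_Sc_{\mu'}-\mathbf P_n\phi_S|$ over $\mu'\in\mathcal M$. Then
$$\int(g_\mu-g_{\mu^\circ})_+\le\max_{S\in\mathcal A}\int_S(g_\mu-g_{\mu^\circ})+4\sqrt{B/N}\le2\epsilon+2\max_{S\in\mathcal A}|(\mathbf P_n-\mathbf P)\phi_S|+4\sqrt{B/N}.$$
By Hoeffding's inequality, the last maximum has expectation at most $Cb\sqrt{kN/n}$. Since $c_{\mu^\circ}\ge g_{\mu^\circ}$,
$$d(c_{\mu^\circ},c_\mu)=\int(c_\mu-c_{\mu^\circ})_+\le\int(c_\mu-g_\mu)+\int(g_\mu-g_{\mu^\circ})_+.\qquad■$$

Let $Z_v(u)=(\sigma\sqrt k)^{-1}\sum_j\xi_{v_j}(u_j)$. The next lemma shows that the part of $\beta_v$ on which $Z_v\le z$ can be measured without knowing $v$.

**Lemma 3.** *Given $z\in\mathbb R$ and $\epsilon>0$, there are a constant $b$ and a neighbourhood of $p^*$ with the following property. For large $k$ and every Borel set $S$, there is a function $\phi'_S$ with $|\phi'_S|\le b$ such that, whenever $p_v$ lies in the neighbourhood,*
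$$\Bigl|\int\phi'_S\beta_v-\int_S\beta_v1\{Z_v\le z\}\Bigr|\le\epsilon,\qquad\beta_v(\{Z_v\le z\})\ge\Phi(z)-\epsilon.$$

**Proof.** We construct $\phi'_S$ so that the bounds hold with $\epsilon/2$ in the limit, uniformly in $S$, along every sequence with $k\to\infty$ and $p_v\to p^*$. This suffices, since otherwise shrinking neighbourhoods would produce a sequence that violates them. Along such a sequence $Z_v$ is asymptotically standard normal under $\beta_v$, which gives the second bound.

Let $\xi'_a$ vanish outside $[\eta,1-\eta]$ and equal $\xi_a$ minus a constant inside, with $\int\beta_a\xi'_a=0$. Put $Z'_v=k^{-1/2}\sum_j\xi'_{v_j}(u_j)$. As $\eta\to0$, $\xi'_a\to\xi_a$ in $L^2(\beta_a)$. So we can fix $\eta$ such that $Z'_v$ has positive limiting variance, and the events $\{Z_v\le z\}$ and $\{Z'_v\le\sigma z\}$ differ with limiting upper probability at most $\epsilon/4$.

Let $w$ be the uniform density on $[\eta,1-\eta]$. For $|\vartheta|$ less than some $\vartheta_0>0$,
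$$w(y)+\vartheta\sum_a\psi_a(x)\beta_a(y)\xi'_a(y)$$
is a Markov kernel from $x$ to $y$. It maps $\beta_a$ to $w+\vartheta\beta_a\xi'_a$. Apply it independently to each coordinate with probability $s/\sqrt k$, and leave the coordinate unchanged otherwise.

Put $t=s\vartheta$ and $\zeta_a=w/\beta_a-1$. The resulting kernel $Q_{s,t}$ does not depend on $v$, and it maps $\beta_v$ to $\beta_vL_{s,t}$, where
$$L_{s,t}=\prod_j\Bigl[1+k^{-1/2}\{s\zeta_{v_j}(u_j)+t\xi'_{v_j}(u_j)\}\Bigr].$$
This is available, for large $k$, for each $(s,t)$ in the open cone $|t|<\vartheta_0s$.

The functions $\zeta_a$ and $\xi'_a$ are bounded and centred under $\beta_a$. Hence $(k^{-1/2}\sum_j\zeta_{v_j}(u_j),Z'_v)$ converges in law to a centred normal pair $(Y,Z')$, whose law is the same for all our sequences. Expanding the logarithm shows that, jointly with this pair, $L_{s,t}$ converges in law to
$$L^\infty_{s,t}=e^{sY+tZ'}/Ee^{sY+tZ'}.$$
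The second moment of $L_{s,t}$ is bounded in $k$.

If a square integrable function of $(Y,Z')$ is orthogonal to all these $L^\infty_{s,t}$, then its Laplace transform is entire and vanishes on an open real set, so the function is zero. Their span is therefore dense, and there is a finite combination with
$$E\Bigl|\sum_i\lambda_iL^\infty_{s_i,t_i}-1\{Z'\le\sigma z\}\Bigr|<\epsilon/4.$$
By uniform integrability, $\limsup\int\beta_v|\sum_i\lambda_iL_{s_i,t_i}-1\{Z_v\le z\}|\le\epsilon/2$. Take $\phi'_S(u)=\sum_i\lambda_iQ_{s_i,t_i}(u,S)$ and $b=\sum_i|\lambda_i|$. ■

## B Proofs

**Proof of Theorem 1.** We have
$$J(p)-I(p)=\sum_ap_ae_a,\qquad e_a=\int\beta_a\log(\beta^*/\beta_a)>0.$$
Hence $I^*<J^*$.

Now let $m\to\infty$. Put $\ell(x)=\{x(1-x)\}^{-1/2}$ and $\ell_m=\sqrt{2\pi/m}\,\beta^*$. By Stirling's formula, $\ell_m\to\ell$ uniformly on compact subsets of $(0,1)$. The standard bounds on the largest binomial probability give $C_0^{-1}\le\ell_m\le C_0\ell$, with $C_0$ an absolute constant. Since $\int\log\ell=1$ and $\int\ell=\pi$,
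$$J(\bar p)=\tfrac12\log\frac m{2\pi}+1+o(1),\qquad\int\beta^*\sim\sqrt{\frac{\pi m}2}.$$

The formula for the entropy of a beta density and Stirling's formula give
$$\int\beta_a\log\beta_a=\tfrac12\log\frac m{2\pi}+\log\ell(a/m)-\tfrac12+o(1),$$
uniformly for $a/m$ in a compact subset of $(0,1)$. As $\beta_a$ concentrates at $a/m$, it follows that $e_a\to\frac12$ uniformly in the same range.

Let $\nu_m=\beta^*/\int\beta^*$. In terms of the Kullback–Leibler divergence,
$$J(p)=\log\int\beta^*-\mathrm{KL}(f_p\|\nu_m)\le\log\int\beta^*.$$
For a continuous density $f$ with compact support in $(0,1)$, take $p_a=\int_{a/m}^{(a+1)/m}f$. Then $f_p\to f$ uniformly, $\sum_ap_ae_a\to\frac12$, and $\mathrm{KL}(f_p\|\nu_m)\to\mathrm{KL}(f\|\ell/\pi)$. The last quantity can be made arbitrarily small. This proves the formula for $J^*$ and the lower bound for $I^*$.

That lower bound implies $\mathrm{KL}(f_{p^*}\|\nu_m)=O(1)$. For $S=[0,2\eta]\cup[1-2\eta,1]$ we have $\nu_m(S)=O(\sqrt\eta)$, so
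$$f_{p^*}(S)\le\frac{\mathrm{KL}(f_{p^*}\|\nu_m)+\log2}{\log\{1/\nu_m(S)\}}=O\Bigl(\frac1{\log(1/\eta)}\Bigr).$$
For large $m$, $\beta_a(S)\ge\frac12$ whenever $a/m\notin[\eta,1-\eta]$. So $p^*$ gives these $a$ a total mass of the same small order. Hence $\liminf\sum_ap^*_ae_a\ge\frac12$, which gives the upper bound for $I^*$. ■

**Proof of Theorem 2.** *Lower bounds.* Let $p\in\mathcal T$, $\alpha=1/(m\max_ap_a)$, $N=kn$ and $L=n(k+1)^{m+3}$. Draw $N$ words independently and uniformly from those of type $p$. Give each word mass $\alpha/N$, spread equally over its $k$ cyclic shifts, and give mass $1/m-\alpha p_a$ to $(a,\dots,a)$. This defines a random $\mu\in\mathcal M$.

Generate each observation by first drawing a label, which names one of the $N$ words or the diagonal part. Given the labels, the words that were used, and the data, the unused words are still independent and uniform. Let $S$ be the union of the sets $S_v=\{\beta_v>Lq_p\}$ over all shifts $v$ of unused words. The number $\pi_k=\beta_v(S_v)$ is the same for all $v$ of type $p$, and
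$$c_\mu(S)\ge\alpha(1-1/k)\pi_k.$$

The uniform law on words of type $p$ is at most $(k+1)^mp^{\otimes k}$ (Cover and Thomas, 2006, Theorem 11.1.4). By Markov's inequality, a fixed $u$ lies in $S_V$, for a uniform word $V$ of type $p$, with probability at most $(k+1)^m/L$. So any estimator assigns to $S$ an expected mass of at most $Nk(k+1)^m/L\le1/k$. Therefore
$$\mathcal R(k,n)\ge\alpha\pi_k-2/k.$$

In part *i*, with $R<R'<I^*$, let $p$ approach a vector attaining $\Lambda(R')$. Then $\pi_k\to1$ by (P1), and we let $R'\downarrow R$. In part *ii*, take $p=p^*+O(1/k)$. Then $kI(p)=kI^*+O(1)$ and $\alpha\to\Lambda(I^*)$. Lyapunov's central limit theorem gives $\pi_k\to\Phi(-z)$.

*Upper bounds.* For $\mu\in\mathcal M$ and every $R'$,
$$\mu\{v:I(p_v)\ge R'\}\le\Lambda(R').\tag{8}$$
Indeed, suppose this event has probability $\alpha>0$, and let $p$ be the conditional mean of $p_v$ on it. Concavity gives $I(p)\ge R'$, and uniformity of the margins gives $\alpha p_a\le1/m$ for all $a$.

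In part *i* we may assume $R>0$, since $\Lambda(0)=1$. In part *ii* put $R=I^*$. For small $\delta>0$, choose a Lipschitz function $\chi:\mathbb R^m\to[0,1]$ which, on probability vectors, is $0$ where $I\le R-4\delta$ and $1$ where $I\ge R-3\delta$. Put
$$H_1=e^{k(R-2\delta)}\sum_{p\in\mathcal T}q_p.$$
By (P1), $\int(\beta_v-H_1)_+\to0$ uniformly over those $v$ with $\chi(p_v)<1$.

For part *i*, take $H=H_1$ and
$$g_v=(1-\chi(p_v))\min(\beta_v,H_1),\qquad\phi_S=(1-\chi(\hat p))1_S.$$
By (P2), Lemma 2 applies with any $\epsilon>0$ for large $k$. With (8), it gives $\limsup\mathcal R\le\Lambda(R-4\delta)$. Let $\delta\to0$.

For part *ii*, fix $z'<z$ and $\epsilon>0$, and apply Lemma 3 at $z'$. Take $\delta$ so small that $\{I\ge I^*-4\delta\}$ lies in the neighbourhood of that lemma. Put
$$g_v=(1-\chi(p_v))\min(\beta_v,H_1)+\chi(p_v)\,\beta_v1\{Z_v\le z'\},\qquad\phi_S=(1-\chi(\hat p))1_S+\chi(\hat p)\phi'_S.$$
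By (2), $g_v\le H\equiv H_1+\exp(kI^*+z'\sigma\sqrt k)\,q_{p^*}$, and $k(1+\int H)/n\to0$. By (P2) and Lemma 3, Lemma 2 applies with $2\epsilon$ for large $k$. With (8), it gives
$$\limsup\mathcal R\le\Lambda(I^*-4\delta)\{\Phi(-z')+\epsilon\}+4\epsilon.$$
Let $\delta\to0$, then $\epsilon\to0$, then $z'\uparrow z$. ■

**Proof of Theorem 3.** Let $K_Mf=\sum_a\beta^M_a\int_{a/M}^{(a+1)/M}f$. This is the derivative of the Bernstein polynomial of degree $M$ of an antiderivative of $f$. The mean $E\tilde c_M$ is obtained by applying $K_M$ to each variable of $c$.

*Part i.* Since $K_M1=1$ and $K_M(1-2x)=(1-1/M)(1-2x)$, $E\tilde c_M$ has the form (3) with $\theta(1-1/M)^2$ in place of $\theta$. Let $l=\lfloor k/2\rfloor$ and
$$T(u)=\sum_{i\le l}(1-2u_{2i-1})(1-2u_{2i}).$$
Its mean is $\theta l/9$ under $c^\theta$, and is smaller by at least $\theta l/(9M)$ under $E\tilde c_M$.

Put $S=\{T\ge\theta l/9-k^{(1+\delta)/2}\}$. Hoeffding's inequality gives $c^\theta(S)\to1$. It also gives $E\tilde c_M(S)\le\exp(-\gamma k^{2\delta})$ for all $M\le k^{1/2-\delta}$ and large $k$, where $\gamma>0$ depends only on $\theta$. Summing over these $M$ proves the claim in this range.

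Now let $M>k^{1/2-\delta}$. Each $\beta^M_a$ has variance at most $1/(4M)$. By Markov's inequality, $\tilde c_M$ gives mass at least $1-1/\log k$ to a union of $n$ balls of radius $\sqrt{k\log k/M}$. Each ball has volume at most $(2\pi e\log k/M)^{k/2}$, and $c^\theta\le2^{k/2}$. So the union has $c^\theta$ probability at most
$$n\,(4\pi e\log k/M)^{k/2}\le\exp\{-\tfrac\delta2k\log k+O(k\log\log k)\}.$$
This bound holds for all such $M$ and all samples.

*Part ii.* We have $c\le m^k$ and
$$\frac1M\sum_a(\beta^M_a)^2\le\max_a\beta_a^M\le C\sqrt{M/\{x(1-x)\}}.$$
Hence
$$E\|\tilde c_M-E\tilde c_M\|_1^2\le\int\operatorname{var}\tilde c_M\le(C\sqrt M)^k/n\to0.$$

For the bias, use convexity of $d$ and subadditivity of the squared Hellinger distance over products. Since $kM^{-2}\log M\to0$, it suffices to show that
$$\int\bigl(\sqrt{K_M\beta_a}-\sqrt{\beta_a}\bigr)^2=O(M^{-2}\log M).\tag{9}$$
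The Bernstein polynomial of $x^i$ is $M^{-i}\sum_{h\le i}S(i,h)M(M-1)\cdots(M-h+1)x^h$, where $S(i,h)$ is a Stirling number of the second kind. The antiderivative of $\beta_a$ that vanishes at zero contains only powers $i\ge a+1$. It follows that
$$|K_M\beta_a-\beta_a|\le C/M\ \text{ on }[0,1/M],\qquad|K_M\beta_a-\beta_a|\le CM^{-1}x^{\max(a-1,0)}\ \text{ on }[1/M,1/2].$$
On the first interval, the integrand in (9) is at most $C/M$. On the second, it is at most $(K_M\beta_a-\beta_a)^2/\beta_a\le CM^{-2}/x$. The interval $[1/2,1]$ is treated by symmetry, and (9) follows. ■
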